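\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{rmk}{Remark}
\newdefinition{definition}{Definition}
\newdefinition{property}{Property}
\newdefinition{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{$C$-eigenvalue intervals for piezoelectric-type tensors with fourth-order convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Li enclosed the $C$-eigenvalues of an $n$-dimensional piezoelectric-type tensor in an interval built from sums of moduli of its entries. We refine that interval in two steps. First we find the smallest interval that the absolute slice sums determine. Inside it lie the intervals $[-\tau_\ell,\tau_\ell]$, $\ell\ge2$, certified by squares of polynomials of degree at most $\ell$. Our main result is that, for $n\ge2$ and $\ell\ge18n$, the relative excess of $\tau_\ell$ over the largest $C$-eigenvalue is at most
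$C(n/\ell)^4\min\{\log n,\log\log(\ell/n)\}^2$, where $C$ is an absolute constant. The earlier estimate, due to Fang and Fawzi, is of order $(n/\ell)^2$. For each fixed $n\ge14$ an explicit tensor shows that the order $\ell^{-4}$ is best possible.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The coupling between stress and electric displacement in a crystal is described by a third-order tensor with one symmetry. Chen, J\'akli and Qi \cite{Ch} developed a spectral theory for such tensors in every dimension. Throughout, $N=\{1,\ldots,n\}$ with $n\ge2$, and $|\cdot|$ is the Euclidean norm.

\begin{definition}\cite[Definitions 2.1 and 2.2]{Ch}
A tensor $\A=(a_{ijk})\in\R^{n\times n\times n}$ is of \emph{piezoelectric type} if $a_{ijk}=a_{ikj}$ for all $i,j,k\in N$. A real number $\lambda$ is a \emph{$C$-eigenvalue} of $\A$ if some unit vectors $x,y\in\R^n$ satisfy
\[ \A yy=\lambda x,\qquad x\A y=\lambda y, \]
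where $(\A yy)_i=\sum_{j,k}a_{ijk}y_jy_k$ and $(x\A y)_k=\sum_{i,j}a_{ijk}x_iy_j$.
\end{definition}

\begin{property}\label{pro1}\cite{Ch}
The set of $C$-eigenvalues is nonempty and symmetric about $0$. Its largest element is $\lambda^*=\max_{|y|=1}|\A yy|$.
\end{property}

Thus $[-\lambda^*,\lambda^*]$ is the smallest interval containing all $C$-eigenvalues. Li and Li \cite{LL} enclosed it by means of the absolute slice sums
\[ R_i^{(1)}=\sum_{j,k\in N}|a_{ijk}|,\qquad R_k^{(3)}=\sum_{i,j\in N}|a_{ijk}|. \]
For $S\subseteq N$, let $R_k^S$ be the part of $R_k^{(3)}$ in which $i\in S$ or $j\in S$.

\begin{property}\label{pro2}\cite[Theorem 2]{LL}
Every $C$-eigenvalue lies in $[-\rho_{\min},\rho_{\min}]$, where
\[ \rho_{\min}=\min_{S\subseteq N}\max_{i,k\in N}\frac12\Big(R_k^S+\sqrt{(R_k^S)^2+4R_i^{(1)}\big(R_k^{(3)}-R_k^S\big)}\Big). \]
\end{property}

Further explicit inclusion sets were given in \cite{CCW,LYL,WCW,XL}, and a convex relaxation was studied in \cite{YL}. Intervals that converge to $[-\lambda^*,\lambda^*]$ come from the sum-of-squares method \cite{La}. Let $\Sigma_\ell$ be the set of functions on the unit sphere of $\R^n$ that are sums of squares of polynomials of degree at most $\ell$. It is a closed convex cone of finite dimension. For $\ell\ge2$ put
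\[ \tau_\ell=\min\big\{\tau\ge0:\ \tau^2-|\A yy|^2\in\Sigma_\ell\big\}. \]
Then $\tau_\ell^2$ is the value of a semidefinite program. The work of Reznick \cite{Re} and of Doherty and Wehner \cite{DW} gives a relative error $O(n/\ell)$ once $\ell/n$ is large. The best estimate known to us is the following case of a theorem of Fang and Fawzi.

\begin{property}\label{pro3}\cite[Theorem 1]{FF}
There is an absolute constant $C_0$ such that $\tau_\ell\le\big(1+(C_0n/\ell)^2\big)\lambda^*$ for $\ell\ge C_0n$.
\end{property}

We first replace $\rho_{\min}$ by the best bound $\eta$ that can be obtained from the absolute slice sums. This step is elementary, and it also gives $\tau_2\le\eta\le\rho_{\min}$. We then prove the main result: for $\ell\ge18n$,
\[ \tau_\ell\le\Big(1+C\Big(\frac n\ell\Big)^4\min\Big\{\log n,\ \log\log\frac\ell n\Big\}^2\Big)\lambda^* \]
with an absolute constant $C$. This improves Property~\ref{pro3} in all dimensions as soon as $\ell/n$ exceeds an absolute constant. No sign or nondegeneracy condition is imposed on $\A$. Finally we show that the order $\ell^{-4}$ is attained in each dimension $n\ge14$. We do not claim that the dependence on $n$ is optimal.

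Several ideas in the proofs are borrowed. Averaging against a squared polynomial kernel is the method of \cite{DW,FF,Re}. The gain of two orders is suggested by the Fefferman--Phong inequality \cite{FP}. Zhu and Cartis \cite{ZC} showed that a large quartic regularization can produce sums of squares. Our main new step, Lemma~\ref{lem2}, is a statement of that kind with a weight that is uniform in the polynomial and almost independent of $n$. The lower bound combines a known local obstruction to sums of squares \cite{Sc} with polynomial inequalities, in the spirit of Stengle \cite{St}.

\section{Main results}

We begin with the explicit interval. Let $r_1\ge\cdots\ge r_n$ be the numbers $R_i^{(1)}$ in decreasing order, let $R=\max_kR_k^{(3)}$, and put
\[ s_i=\min\big\{r_i,\ \max\{0,R-r_1-\cdots-r_{i-1}\}\big\},\qquad b_{ik}=\sum_{j\in N}|a_{ijk}|. \]

\begin{thm}\label{thm1}
Let $\lambda$ be a $C$-eigenvalue of a piezoelectric-type tensor $\A$. Then
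\[ \lambda\in[-\kappa,\kappa]\subseteq[-\eta,\eta],\qquad
\kappa:=\max_{k\in N}\Big(\sum_{i\in N}b_{ik}^2\Big)^{\frac12},\quad
\eta:=\Big(\sum_{i\in N}s_i^2\Big)^{\frac12}. \]
Moreover, $\eta$ is a $C$-eigenvalue of some piezoelectric-type tensor that has the same sums $R_i^{(1)}$ and $R_k^{(3)}$ as $\A$.
\end{thm}

\begin{proof}
Let $q_i=(\A yy)_i$ and $d_i=\sum_kb_{ik}y_k^2$. Since $a_{ijk}=a_{ikj}$,
\[ d_i\pm q_i=\frac12\sum_{j,k}|a_{ijk}|\big(y_j\pm\operatorname{sgn}(a_{ijk})y_k\big)^2. \]
By this and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq1}
\kappa^2|y|^4-|\A yy|^2=\sum_i(d_i-q_i)(d_i+q_i)+\sum_{j,k}\Big(\kappa^2-\sum_ib_{ij}b_{ik}\Big)y_j^2y_k^2
\end{equation}
is a sum of squares. Hence $|\lambda|\le\kappa$.

Fix $k$. We have $b_{ik}\le R_i^{(1)}$ and $\sum_ib_{ik}\le R$. So the $p$ largest of the numbers $b_{ik}$ add up to at most
$\min\{R,r_1+\cdots+r_p\}=s_1+\cdots+s_p$. Thus $(b_{ik})_i$ is weakly majorized by $(s_i)_i$, and $\kappa\le\eta$.

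For the last assertion, relabel the first index so that $R_i^{(1)}=r_i$, and let $R_{k_0}^{(3)}=R$. We have $\sum_ir_i=\sum_kR_k^{(3)}$, $\sum_is_i=R$ and $s_i\le r_i$. Hence some nonnegative matrix $(\pi_{ik})$ has row sums $r_i$, column sums $R_k^{(3)}$, and $k_0$-th column $(s_i)_i$. Let $\mathcal B$ have the entry $\pi_{ik}$ in position $(i,k,k)$ and zeros elsewhere. It has the required slice sums, and $|\mathcal Be_{k_0}e_{k_0}|=\eta$. By Property~\ref{pro1} and the first part, its largest $C$-eigenvalue is $\eta$.
\end{proof}

We turn to the intervals $[-\tau_\ell,\tau_\ell]$. A form and its symmetric multilinear form are denoted by the same letter. Two classical facts will be used.
\begin{enumerate}
\item[(B)] (Banach \cite{Ba}) On a Euclidean space, the norm of a symmetric multilinear form equals the maximum modulus of the associated form on the unit sphere.
\item[(R)] (Reznick \cite[Theorem 3.12]{Re}) Let $\varphi$ be a positive definite quartic form on $\R^d$, and let $\epsilon$ be the ratio of its minimum to its maximum on the unit sphere. Then $|u|^{2m}\varphi(u)$ is a sum of squares for every integer $m\ge 3d/(\epsilon\log2)$. In particular, $m=9n$ suffices if $d\le n$ and $\epsilon\ge\frac12$.
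\end{enumerate}

The first lemma divides a cubic form by the square root of a quadratic form. Its proof uses the dyadic splitting familiar from the Rademacher--Menshov inequality.

\begin{lem}\label{lem1}
Let $D$ be a symmetric positive definite operator on a Euclidean space $E$, and let $h\ge1$ be an integer. Suppose that the eigenvalues of $D^2$ are covered by at most $2^h$ disjoint intervals of the form $[b,4b)$. Let $c$ be a cubic form with $|c(v)|\le8|Dv|$ for all unit vectors $v$. Then there is a homogeneous quadratic map $Q:E\to E$ with
\[ c(w)=2\ip{Dw}{Q(w)},\qquad |Q(w)|\le24(h+1)|w|^2. \]
\end{lem}

\begin{proof}
Let $V_1,\ldots,V_{2^h}$ be the spectral subspaces that belong to the intervals, in increasing order, with zero subspaces appended if necessary. Put $W_j=V_1+\cdots+V_j$. For $y,z\in W_j$ we have
\begin{align}
|c(x,y,z)|&\le16|Dx||y||z|\qquad(x\in V_j),\label{eq2}\\
|c(x,y,z)|&\le8|Dx||y||z|\qquad\ \,(x\perp W_j).\label{eq3}
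\end{align}
Indeed, let $x\ne0$. In the first case $|Dv|\le2|Dx|/|x|$ for all unit $v\in W_j$. In the second case $|Dv|\le|Dx|/|x|$ for all unit $v\in W_j+\R x$. Now apply (B) on these subspaces.

Let $w_j$ and $p_j$ be the projections of $w$ on $V_j$ and $W_j$, with $p_0=0$. Summing the differences $c(p_j)-c(p_{j-1})$ gives
\begin{equation}\label{eq4}
c(w)=\sum_jc(w_j,w_j,w_j+3p_{j-1})+3\sum_jc(w_j,p_{j-1},p_{j-1}).
\end{equation}
By (\ref{eq2}), the $j$-th term of the first sum equals $\ip{Dw}{T_j(w)}$, where $T_j$ is a quadratic map into $V_j$ and $|T_j(w)|\le48|w_j||w|$. By orthogonality, $|\sum_jT_j(w)|\le48|w|^2$.

For the second sum, let $0\le e<h$, let $\alpha$ run over the multiples of $2^{e+1}$ in $[0,2^h)$, and put $\beta=\alpha+2^e$ and $\gamma=\alpha+2^{e+1}$. By the binary expansion of $j-1$, the interval $(0,j-1]$ is the disjoint union of those $(\alpha,\beta]$ for which $\beta<j\le\gamma$. Therefore
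\[ \sum_jc(w_j,p_{j-1},p_{j-1})=\sum_e\sum_\alpha c(p_\gamma-p_\beta,\ p_\beta-p_\alpha,\ p_\beta+p_\alpha). \]
By (\ref{eq3}), each term equals $\ip{Dw}{T_{e,\alpha}(w)}$, where $T_{e,\alpha}$ is a quadratic map into $V_{\beta+1}+\cdots+V_\gamma$ and $|T_{e,\alpha}(w)|\le16|p_\beta-p_\alpha||w|$. For fixed $e$, orthogonality gives $|\sum_\alpha T_{e,\alpha}(w)|\le16|w|^2$. In view of (\ref{eq4}), we may take $2Q=\sum_jT_j+3\sum_{e,\alpha}T_{e,\alpha}$.
\end{proof}

The next lemma gives, around any point $z$ of the sphere, a certificate whose defect is of fourth order in the distance from $z$ and in a free parameter $\delta$.

\begin{lem}\label{lem2}
Let $f$ be a quartic form on $\R^n$ with $0\le f(y)\le|y|^4$. Let $0<\delta\le1$, and put
\[ m=9n,\qquad h=\big\lceil\log_2\min\{n,\ 3+\log_2(1/\delta)\}\big\rceil,\qquad M=6912(h+1)^2+11. \]
Then for every unit vector $z$, with $t=\ip zy$,
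\begin{equation}\label{eq5}
(1-t^2)^m\big(f(y)+2M(1-t^2)^2+\delta^4t^4\big)\in\Sigma_{m+2}.
\end{equation}
\end{lem}

\begin{proof}
Let $E=z^\perp$ and $g(u)=f(z+u)$ for $u\in E$. For polynomials on $E$, write $p\preceq p'$ if $|u|^{2m}(p'-p)$ is a sum of squares. This holds whenever $p'-p$ is a sum of squares, for instance when it is a nonnegative polynomial of degree at most two. By (R), every quartic form $\varphi$ with $0\le\varphi(u)\le|u|^4$ satisfies
\begin{equation}\label{eq6}
-|u|^4\preceq\varphi\preceq2|u|^4.
\end{equation}
We shall prove
\begin{equation}\label{eq7}
g(u)+2M|u|^4+\delta^4\succeq0.
\end{equation}
The squared polynomials in (\ref{eq7}) necessarily have degree at most $m+2$. Replace $u$ by $u/t$ and multiply by $t^{2m+4}$. Then
$|u|^{2m}\big(f(tz+u)+2M|u|^4+\delta^4t^4\big)$ is a sum of squares of forms of degree $m+2$ in $y=tz+u$. On the unit sphere $|u|^2=1-t^2$, so (\ref{eq5}) follows.

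\emph{Step 1: expansion at a minimizer.} Let $a$ minimize the coercive function $g(u)+M|u|^4$ on $E$. Put $w=u-a$, and define $\sigma>0$ by
\[ \sigma^4=g(a)+|a|^4+\delta^4. \]
Write $g(a+w)=g(a)+L(w)+H(w)+c(w)+f(w)$, where $L,H,c$ are forms of degrees $1,2,3$. Let $v\in E$ be a unit vector. Since $g(a\pm sv)\ge0$,
\begin{equation}\label{eq8}
|sL(v)+s^3c(v)|\le\sigma^4+s^2H(v)+s^4\qquad(s>0).
\end{equation}
The choice $s=\sigma$ gives $H(v)\ge-2\sigma^2$. By (B),
\[ H(v)=6f(z+a,z+a,v,v)\le6(1+\sigma^2). \]
Hence $H(w)+3\sigma^2|w|^2=|Dw|^2$ for a symmetric positive definite $D$, and the eigenvalues of $D^2$ lie in $[\sigma^2,\,6+9\sigma^2]\subseteq[\sigma^2,\,15\sigma^2/\delta^2]$. They meet at most $\min\{n,3+\log_2(1/\delta)\}\le2^h$ of the intervals $[4^j\sigma^2,4^{j+1}\sigma^2)$.

Let $b=|Dv|^2$, so that $\sigma^2\le b$ and $H(v)\le b$. Use (\ref{eq8}) at $s=\sqrt b$ and at $s=\sqrt b/2$, and eliminate $L(v)$. This gives
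\[ \tfrac34b^{3/2}|c(v)|\le3b^2+2\cdot\tfrac{21}{16}b^2, \]
so $|c(v)|\le8|Dv|$. Put $K=576(h+1)^2$, so that $M=12K+11$. Lemma~\ref{lem1} provides a quadratic map $Q$ with $|Q(w)|^2\le K|w|^4$ and
\begin{equation}\label{eq9}
H(w)+c(w)=|Dw+Q(w)|^2-|Q(w)|^2-3\sigma^2|w|^2.
\end{equation}

\emph{Step 2: the quartic terms.} We have $Q(w)=Q(u)-2Q(u,a)+Q(a)$. Applying (B) to $\ip xQ$ for unit $x$ gives $|Q(u,a)|^2\le K|a|^2|u|^2$. By (\ref{eq6}) and $2|a|^2|u|^2\preceq|u|^4+|a|^4$,
\begin{equation}\label{eq10}
|Q(w)|^2\preceq3|Q(u)|^2+12|Q(u,a)|^2+3|Q(a)|^2\preceq12K(|u|^4+|a|^4).
\end{equation}
Next,
\[ f(w)=f(u)-4f(u,u,u,a)+\big(6f(u,u,a,a)-4f(u,a,a,a)+f(a)\big). \]
The first term is $\succeq-|u|^4$ by (\ref{eq6}). By (B), $f(u,u,u,a)=|a|\ip u{G(u)}$ for a quadratic map $G$ with $|G(u)|\le|u|^2$. Hence
\[ -4f(u,u,u,a)\succeq-2|a|^2|u|^2-2|G(u)|^2\succeq-2|a|^2|u|^2-4|u|^4. \]
The bracket has degree at most two in $u$, and by (B) it is at least $-8|a|^2|u|^2-2|a|^4$. Adding the three estimates, we get
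\begin{equation}\label{eq11}
f(w)\succeq-10(|u|^4+|a|^4).
\end{equation}

\emph{Step 3: conclusion.} We have the identity
\begin{align*}
|u|^4={}&|a|^4+4|a|^2\ip aw+\tfrac13|w|^4\\
&+2\big(|a|^2|w|^2-\ip aw^2\big)+6\big(\ip aw+\tfrac13|w|^2\big)^2,
\end{align*}
whose second line is a sum of squares. Since $a$ is a minimizer, $L(w)+4M|a|^2\ip aw=0$. Together with (\ref{eq9})--(\ref{eq11}) this yields
\[ g(u)+M|u|^4\succeq g(a)+M|a|^4-3\sigma^2|w|^2+\tfrac M3|w|^4-(M-1)(|u|^4+|a|^4). \]
Consequently
\[ g(u)+(2M-1)|u|^4+\delta^4\succeq\sigma^4-3\sigma^2|w|^2+\tfrac M3|w|^4\succeq\big(\sigma^2-\tfrac32|w|^2\big)^2, \]
and (\ref{eq7}) follows.
\end{proof}

To join these certificates we need a kernel with a small fourth moment.

\begin{lem}\label{lem3}
Let $\nu\ge1$, let $q\ge2$ be an integer, and let $d\mu=(1-t^2)^{\nu-1/2}dt$ on $[-1,1]$. There is a nonzero polynomial $p$ of degree at most $q-2$ with
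\[ \int(1-t^2)^2p^2\,d\mu\le\Big(\frac{3\nu+9}q\Big)^4\int p^2\,d\mu. \]
\end{lem}

\begin{proof}
Put $\theta=(3\nu+9)/q$. If $\theta\ge1$, take $p=1$. Otherwise, let $P$ be the orthogonal polynomial of degree $q$ for $\mu$. By \cite[Section 4.7]{Sz}, the function $Y(\phi)=(\sin\phi)^\nu P(\cos\phi)$ satisfies
\[ Y''+\Big((q+\nu)^2-\frac{\nu(\nu-1)}{\sin^2\phi}\Big)Y=0. \]
On $[3\nu/q,\theta]$ we have $\sin\phi\ge\frac23\phi\ge2\nu/q$, so the coefficient of $Y$ is at least $\frac34q^2$. By Sturm's comparison theorem, every closed subinterval of length $4/q$ contains a zero of $Y$. The whole interval has length $9/q$. Hence $P$ has two distinct zeros $t_1,t_2\in[\cos\theta,1)$.

Let $p(t)=P(t)/((t-t_1)(t-t_2))$. Gauss quadrature at the zeros of $P$ has positive weights, and it is exact for $p^2$ and for $(1-t)^2p^2$. Only the nodes $t_1,t_2$ contribute. Thus
\[ \int(1-t)^2p^2\,d\mu\le(1-\cos\theta)^2\int p^2\,d\mu\le\frac{\theta^4}4\int p^2\,d\mu. \]
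It remains to note that $(1-t^2)^2\le4(1-t)^2$ on $[-1,1]$.
\end{proof}

\begin{thm}\label{thm2}
There is an absolute constant $C$ with the following property. Let $n\ge2$ and $\ell\ge18n$, and put
\[ \varepsilon_{n,\ell}:=C\Big(\frac n\ell\Big)^4\min\Big\{\log n,\ \log\log\frac\ell n\Big\}^2. \]
Then every $C$-eigenvalue $\lambda$ of a piezoelectric-type tensor $\A\in\R^{n\times n\times n}$ satisfies
\[ \lambda\in[-\tau_\ell,\tau_\ell]\subseteq\big[-(1+\varepsilon_{n,\ell})\lambda^*,\ (1+\varepsilon_{n,\ell})\lambda^*\big]. \]
More generally, $f+\varepsilon_{n,\ell}\in\Sigma_\ell$ for every quartic form $f$ on $\R^n$ with $0\le f(y)\le|y|^4$.
\end{thm}

\begin{proof}
We prove the last assertion first. Take $\delta=n/\ell$ in Lemma~\ref{lem2}. Take $p$ from Lemma~\ref{lem3} with
\[ \nu=m+\frac n2-1,\qquad q=\ell-m\ge\frac\ell2. \]
Then $3\nu+9\le32n$. Multiplying (\ref{eq5}) by $p(t)^2$ gives an element of $\Sigma_\ell$ that depends continuously on $z$. Its average over the unit vectors $z$ lies in $\Sigma_\ell$, because this cone is closed and convex.

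For every unit $y$, the variable $t=\ip zy$ has the same density, proportional to $(1-t^2)^{(n-3)/2}$. So the average is a positive multiple of $f(y)+\varepsilon$, where
\[ \varepsilon=\frac{\int\big(2M(1-t^2)^2+\delta^4t^4\big)p^2\,d\mu}{\int p^2\,d\mu}\le2M\Big(\frac{64n}\ell\Big)^4+\Big(\frac n\ell\Big)^4. \]
Since $n\ge2$ and $\ell/n\ge18$, the number $h+1$ is at most an absolute constant times $\min\{\log n,\log\log(\ell/n)\}$. Hence $\varepsilon\le\varepsilon_{n,\ell}$ for a suitable $C$, and $f+\varepsilon_{n,\ell}\in\Sigma_\ell$.

Elements of $\Sigma_\ell$ are nonnegative, so Property~\ref{pro1} gives $|\lambda|\le\lambda^*\le\tau_\ell$. If $\lambda^*=0$, then $\tau_\ell=0$. Otherwise take $f(y)=|y|^4-|\A yy|^2/(\lambda^*)^2$. We obtain $\tau_\ell^2\le(1+\varepsilon_{n,\ell})(\lambda^*)^2$, which completes the proof.
\end{proof}

In particular, $\tau_\ell$ bounds the largest $C$-eigenvalue from both sides.

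\begin{corollary}
For a piezoelectric-type tensor of dimension $n\ge2$ and for $\ell\ge18n$,
\[ (1+\varepsilon_{n,\ell})^{-1}\tau_\ell\le\lambda^*\le\tau_\ell. \]
\end{corollary}

For fixed $n$, Theorem~\ref{thm2} gives $\tau_\ell-\lambda^*=O(\ell^{-4})$. We now show that this order is attained.

\begin{thm}\label{thm3}
There is an absolute constant $c_0>0$ such that, for every $n\ge14$, some piezoelectric-type tensor of dimension $n$ has $\lambda^*=1$ and
\[ \tau_\ell\ge1+c_0\ell^{-4}\qquad\text{for all }\ell\ge2. \]
\end{thm}

\begin{proof}
The form
\[ F(u)=u_1^2u_2^2+u_1^2u_3^2+u_2^2u_3^2+u_4^4-4u_1u_2u_3u_4 \]
of Choi and Lam \cite{CL} is nonnegative on $\R^4$ and is not a sum of squares. The sums of squares of quadratic forms make up a closed cone. So $F$ has a distance $d_0>0$ from that cone in the supremum norm on the unit sphere.

Let $t,u_1,\ldots,u_4$ be the first five coordinates of $y$. Define $\A$ by taking as the nonzero components of $\A yy$ the fourteen quadratic forms
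\begin{gather*}
t^2,\quad \sqrt2\,tu_i\ (1\le i\le4),\quad u_1^2,\quad u_2^2,\quad u_3^2,\quad u_1u_2+u_3u_4,\quad u_1u_3+u_2u_4,\\
u_2u_3,\quad \sqrt2\,u_1u_4,\quad u_2u_4,\quad u_3u_4.
\end{gather*}
Then $|\A yy|^2=(t^2+|u|^2)^2-F(u)$. Hence $\lambda^*=1$ and $F(u)\le|u|^4$.

Write $\tau_\ell^2=1+\gamma^2\ell^{-4}$ with $\gamma\ge0$. It suffices to bound $\gamma$ below by a positive absolute constant, so assume $\gamma\le1$. Setting the other coordinates to zero, we find a vector $P$ of polynomials of degree at most $\ell$ with
\[ |P(t,u)|^2=\gamma^2\ell^{-4}+F(u)\qquad\text{for }t^2+|u|^2=1. \]
For $v=s\omega$, with $s\in\R$ and $\omega$ a unit vector of $\R^4$, put
\[ \chi(s)=\frac{\sin s}{\ell\sin(s/\ell)},\qquad
\Phi(v)=\ell^2\chi(s)^2P\big(\cos(s/\ell),\ \sin(s/\ell)\,\omega\big). \]
Here $\chi$ is a polynomial of degree $\ell-1$ in $\cos(s/\ell)$, with $\chi(0)=1$ and $|\chi|\le1$. So $\Phi$ is well defined and real analytic on $\R^4$, and
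\begin{equation}\label{eq12}
|\Phi(s\omega)|^2=\gamma^2\chi(s)^4+F(\omega)\sin^4s\le2.
\end{equation}

Let $\Phi_j$ be the homogeneous Taylor term of degree $j$ of $\Phi$ at $0$. For fixed $\omega$, the function $\Phi(s\omega)$ is a trigonometric polynomial of degree at most $3\ell$ in $s/\ell$. Bernstein's inequality, applied to its inner products with unit vectors, gives
\[ |\Phi_j(\omega)|\le\sqrt2\cdot3^j/j!\le7. \]
In the same way, the Taylor coefficients of $\chi^4$ have modulus at most $4^j/j!\le11$.

Now compare the coefficients of $s^0$, $s^2$ and $s^4$ in (\ref{eq12}). The first two give $|\Phi_0|=\gamma$ and $|\Phi_1(\omega)|^2\le14\gamma+11\gamma^2\le25\gamma$. The third gives
\[ \big|F(\omega)-|\Phi_2(\omega)|^2\big|\le2|\Phi_1(\omega)||\Phi_3(\omega)|+2|\Phi_0||\Phi_4(\omega)|+11\gamma^2\le95\sqrt\gamma. \]
Since $|\Phi_2|^2$ is a sum of squares of quadratic forms, $\gamma\ge(d_0/95)^2$.
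\end{proof}

It remains to compare the intervals with one another and with that of \cite{LL}.

\begin{thm}\label{thm4}
For every piezoelectric-type tensor and every $\ell\ge2$,
\[ \lambda^*\le\tau_{\ell+1}\le\tau_\ell\le\kappa\le\eta\le\sqrt{R\min\{r_1,R\}}=\rho_{\min}. \]
\end{thm}

\begin{proof}
The first two inequalities follow from Property~\ref{pro1} and $\Sigma_\ell\subseteq\Sigma_{\ell+1}$. The third follows from (\ref{eq1}), and the fourth is part of Theorem~\ref{thm1}. Put $x=\sqrt{Rs_1}$, where $s_1=\min\{r_1,R\}$. Then $\eta^2\le s_1\sum_is_i=x^2$.

Let $S\subseteq N$, and choose $i,k$ with $R_i^{(1)}=r_1$ and $R_k^{(3)}=R$. The corresponding number in Property~\ref{pro2} is the larger root of $X^2-R_k^SX-r_1(R-R_k^S)$. Since $x\ge s_1$ and $r_1\ge s_1$, this polynomial is nonpositive at $x$. Hence $\rho_{\min}\ge x$. The choices $S=\emptyset$ and $S=N$ give $\rho_{\min}\le\min\{\sqrt{r_1R},R\}=x$.
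\end{proof}

\begin{rmk}
The numbers $\kappa$ and $\eta$ cost $O(n^3)$ operations. For $\ell\ge18n$ the program defining $\tau_\ell$ has size exponential in $n$, as it does in Property~\ref{pro3}. Our constant $C$ is large and has not been optimized. Theorems~\ref{thm2} and~\ref{thm3} describe the accuracy of these certified intervals. They do not assert a gain in running time over methods that solve the eigenvalue equations directly, such as \cite{ZL}.
\end{rmk}

\section{Numerical examples}

(I) Let $a_{111}=\sqrt{n-1}$ and $a_{i11}=1$ for $2\le i\le n$, with all other entries zero. Here $r_1=\sqrt{n-1}$ and $R=n-1+\sqrt{n-1}$. By Theorem~\ref{thm4},
\[ \lambda^*=\eta=\sqrt{2(n-1)},\qquad \rho_{\min}>(n-1)^{3/4}. \]
So the ratio $\rho_{\min}/\eta$ is unbounded as $n$ grows.

(II) Table~\ref{tab1} treats six of the crystals whose entries are listed in \cite[Section 3]{LL}. The values of $\rho_{\min}$ and $\lambda^*$ are quoted from there, and $\kappa$ is evaluated from Theorem~\ref{thm1}. In dimension three $\tau_2=\lambda^*$, by Hilbert's theorem \cite{Hi} that nonnegative ternary quartic forms are sums of squares. Thus levels $\ell>2$ are needed only for $n\ge4$.

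\begin{table}[htbp]
\centering\small
\begin{tabular}{c|c|c|c|c|c|c}\hline
 & VFeSb & SiO$_2$ & Cr$_2$AgBiO$_8$ & NaBiS$_2$ & LiBiB$_2$O$_5$ & KBi$_2$F$_7$\\\hline
$\rho_{\min}$ & 7.3636 & 0.2834 & 5.6606 & 16.8548 & 12.3206 & 20.2351\\\hline
$\kappa$ & 5.2069 & 0.2005 & 4.0026 & 11.9319 & 9.8680 & 15.3529\\\hline
$\tau_2=\lambda^*$ & 4.2514 & 0.1375 & 2.6258 & 11.6674 & 7.7376 & 13.5021\\\hline
\end{tabular}
\caption{Right endpoints of the inclusion intervals.}\label{tab1}
\end{table}

\end{document}
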